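\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\mathsf{tr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\In}{\mathtt{in}}
\newcommand{\Out}{\mathtt{out}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\wid}{\mathrm{width}}
\newcommand{\test}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\myparagraph}[1]{\medskip\noindent\emph{#1}~}

\title{The Symbolic Cost of Partial Order Reduction\\ for Security Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifiers for security protocols explore interleavings symbolically, leaving the
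attacker's messages unknown. The reduced semantics of Baelde, Delaune and Hirschi
uses a priority order to keep one interleaving per class of concrete executions.
Its authors asked how this order should be chosen.

We show that there may be no good choice. Consider replication-free,
action-deterministic protocols with $n$ blocks whose executions can all be
reordered to follow one of $k$ schedules, where a schedule is a linear order on
blocks and blocks may be skipped. For fixed $k$, the reduced semantics with the
\emph{best} priority order needs $(n!)^{1-1/k+o(1)}$ schedules in the worst case.
For $k=2$ the bound is $\sqrt{n!}$ up to a polynomial factor. Given the $k$
schedules, a different rule needs only $O(n^{k-1})$. For fixed $k$ this is the
best possible bound for prefix-closed reductions that keep one interleaving per
class. When the schedules are not given, a sufficient set can be found with
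$O(n^{2k+1})$ calls to an exact solver that examines one schedule at a time.
\end{abstract}

\section{Introduction}

Privacy goals of security protocols, such as anonymity and unlinkability, are
commonly stated as trace equivalences between processes. With a bounded number of
sessions, they can be decided for many cryptographic primitives by symbolic
execution. A tool fixes an interleaving of the agents, replaces the attacker's
messages by variables, and solves the resulting constraints. The number of
interleavings is a major obstacle for this approach.

Baelde, Delaune and Hirschi~\cite{BDH15} attack this obstacle with two partial
order reduction (POR) techniques. Compression groups actions into blocks.
Reduction fixes a priority order $\prec$ on blocks and keeps only the
lexicographically least traces of each equivalence class. These techniques have
brought large gains in the tools \textsf{Apte} and
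\textsf{DeepSec}~\cite{BDH17,CKR18}. Reduction is optimal, for every $\prec$, in
the usual sense: two equivalent traces that it keeps have the same interleaving.
The role of $\prec$ is left as a question in the conclusion of~\cite{BDH15}.

The question matters because optimality is a property of concrete traces. Which
blocks commute depends on the attacker's messages, and one symbolic interleaving
stands for many concrete classes. It can be discarded only if \emph{none} of these
classes has chosen it. Thus two optimal reductions may have very different costs,
according to whether their representatives share a few interleavings or are
scattered over many.

\myparagraph{Contributions.}
We determine how large this effect is, for replication-free, action-deterministic
protocols with $n$ blocks. A \emph{schedule} is a linear order on blocks, and the
\emph{width} of a reduction is the number of schedules needed to contain the
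interleavings of its representatives as subsequences. As in~\cite{BDH15}, blocks
that end a process without any output are only considered at the end of a trace,
and we leave them out of the count. Among protocols that have some reduction of
width at most $k$, for a fixed $k\geq 2$, the worst-case widths are as follows.
\begin{center}
\begin{tabular}{|l|c|l|}\hline
reduced semantics, worst priority & $n!$ & Theorem~\ref{thm:one}\\
reduced semantics, best priority & $(n!)^{1-1/k+o(1)}$ &
  Theorems~\ref{thm:robin} and~\ref{thm:lower}\\
best optimal prefix-closed reduction & $\Theta(n^{k-1})$ &
  Theorems~\ref{thm:optup} and~\ref{thm:optlow}\\ \hline
\end{tabular}
\end{center}
The second line is our main lower bound. Two schedules may suffice while every
priority keeps $\sqrt{(n-1)!}$ of them, and $O(\log n)$ may suffice while every
priority keeps $n!/2^{O(n)}$. The third line says how far the reduced semantics
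can be improved without losing optimality or prefix closure. The lower bounds are
unconditional and use no cryptography beyond private names. The upper bounds hold
for any equational theory, but start from the $k$ schedules. We therefore also
show how to find a reduction of width $O(n^{2k})$ without knowing them, given an
exact solver for one schedule (Theorem~\ref{thm:learn}).

These are worst-case results. We have not implemented the new reductions, and we
make no claim about the value of $k$ for deployed protocols.

\myparagraph{Outline.}
Section~\ref{sec:model} recalls the model and the results of~\cite{BDH15} that we
use. Section~\ref{sec:sched} introduces schedules. We analyse priorities in
Section~\ref{sec:prio}, and arbitrary optimal reductions in Section~\ref{sec:opt}.
Section~\ref{sec:appl} deals with symbolic execution. Related work is the subject
of Section~\ref{sec:rel}, and Section~\ref{sec:concl} lists open questions. The
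appendices contain the full proofs. Logarithms are in base~$2$.

\section{Model for security protocols}\label{sec:model}

We work in the replication-free fragment of the calculus of~\cite{BDH15}.

\subsection{Syntax}

Fix a signature with a constant $\ok$, and an equational theory $\E$.
\emph{Messages} are terms over private names, taken modulo $\E$. \emph{Recipes}
are terms over \emph{handles}. A \emph{frame} $\Phi$ maps finitely many handles to
messages, and a message is \emph{deducible} from $\Phi$ if it equals $M\Phi$ for
some recipe $M$. Processes are given by
\[
P,Q ::= 0 \;\mid\; (P\,|\,Q) \;\mid\; \In(c,x).P \;\mid\; \Out(c,u).P
\;\mid\; \test{u=v}{P}{Q}.
\]
A \emph{configuration} consists of a multiset of closed processes and a frame
$\Phi$. The action $\In(c,M)$ gives the message $M\Phi$ to an input on $c$. The
action $\Out(c,w)$ records an output on $c$ under the fresh handle $w$. There is
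no internal communication.

A configuration is \emph{initial} if all its processes start with an input. It is
\emph{action-deterministic} if it never reaches a configuration in which two
processes can both input, or both output, on the same channel. We call
\emph{protocol} an initial, action-deterministic configuration.

Our lower bounds only use \emph{flat} protocols. These have an empty frame and
consist of \emph{roles} on distinct channels. A role performs one input and some
tests, and then either stops, or performs one output and stops. We write
$[c: u_1\mapsto v_1,\ldots,u_r\mapsto v_r]$ for the role that inputs $x$ on $c$,
outputs $v_i$ on $c$ if $x=u_i$, and stops if no test succeeds. We use integers as
public constants, and tuples as free symbols unless stated otherwise.

\subsection{Semantics}

In the \emph{compressed semantics}, a protocol moves between initial
configurations by \emph{blocks}. In a block, one process performs inputs for as
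long as it can. Then all outputs, splittings of parallel compositions and removals
of $0$ that become available are performed in a fixed order. The block is
\emph{improper} if the process is $0$ right after its inputs, and \emph{proper}
otherwise. Actions carry labels that identify the acting process, so a trace
determines its execution.

Two blocks are \emph{sequentially dependent} if their labels show that they are
performed by the same process, or by a process and one of its descendants. They
are \emph{independent} if they are not sequentially dependent and neither uses a
handle output by the other. Given $\Phi$, a \emph{variant} of a block is obtained
by replacing its recipes with recipes that yield the same messages under $\Phi$.
A trace is \emph{plausible} if its recipes only use handles from the initial frame
or from earlier outputs. The relation $\equiv_\Phi$ is the least equivalence on
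plausible traces that allows one to swap adjacent independent blocks, and to
replace a block with a variant.

The \emph{reduced semantics} is parameterised by an order $\prec$ on blocks that
ignores recipes and compares any two independent blocks. Unfolding the definition
in~\cite[Section~5]{BDH15}, a block $b$ is \emph{authorised} after
$b_1\ldots b_{j-1}$ when
\[
b_i\prec b \text{ for every $i<j$ such that $b$ is independent of all of }
b_i,\ldots,b_{j-1}.
\]
The reduced semantics executes a block only if all its variants are authorised
after the current trace.

\subsection{Equivalences}

Frames are \emph{statically equivalent}, written $\Phi\sim\Psi$, if they have the
same domain and satisfy the same equations between recipes. Configurations are
\emph{trace equivalent}, written $A\approx B$, if every execution of one has a
counterpart in the other with the same inputs and outputs as actions and a
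statically equivalent frame. We say that two protocols are \emph{aligned} if their
processes have the same labels and, label by label, wait on the same channel. We
rely on three facts from~\cite[Sections~3--5, Appendices~C and~D]{BDH15}.
\begin{itemize}
\item[(F1)] If a protocol reaches an initial configuration with frame $\Phi$ by a
  compressed trace $\tr$, it reaches it by every $\tr'\equiv_\Phi\tr$.
\item[(F2)] If $\Phi\sim\Psi$, then $\equiv_\Phi$ and $\equiv_\Psi$ coincide.
\item[(F3)] Aligned protocols are trace equivalent if and only if every compressed
  trace of either one, with no improper block except possibly at the end, is
  executed by the other with a statically equivalent frame. In that case, if such
  a trace leads one protocol to an initial configuration, it does so for the other.
\end{itemize}

\section{Schedules}\label{sec:sched}

A \emph{run} of a protocol $A$ is a sequence of proper blocks that $A$ executes in
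the compressed semantics. Prefixes of runs are taken block by block. For a run
$\tr$ with final frame $\Phi$, we abbreviate $\tr\equiv_\Phi\tr'$ to
$\tr\equiv\tr'$. By (F1), this is an equivalence on runs.

The \emph{address} of a block in a run is $(c,j)$ if it is the $j$th block whose
first input is on $c$. Two adjacent independent blocks cannot start on the same
channel: by (F1) either could go first, against action-determinism. Hence blocks
keep their addresses under $\equiv$. We write $N$ for the finite set of addresses
that occur in runs of $A$, $n$ for its size, and $N_\tr$ for the set of addresses
of $\tr$. In a flat protocol, addresses are just roles. The \emph{interleaving} of
a run is its sequence of addresses.

\begin{definition}
A \emph{schedule} $\sigma$ is a word listing each element of $N$ once; it defines
an order $<_\sigma$. A run \emph{follows} $\sigma$ if its interleaving is a
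subsequence of $\sigma$. A \emph{reduction} of $A$ is a set $R$ of runs that meets
every class of $\equiv$. We write $\wid(R)$ for the least size of a set of
schedules such that each run in $R$ follows one of them.
\end{definition}

\begin{definition}
A schedule \emph{covers} a run if some equivalent run follows it. A \emph{cover}
of $A$ is a set of schedules such that each run is covered by one of them. The
least size of a cover is denoted by $\kappa(A)$.
\end{definition}

Thus $\kappa(A)$ is the least width of a reduction. A cover has to account for all
runs, maximal or not. It is therefore held to the same requirement as the reduced
semantics.

Any reduction can be used to check equivalence. Say that $B$ \emph{matches} a
sequence of blocks executed by $A$ if $B$ executes it too, reaching an initial
configuration with a statically equivalent frame.

\begin{proposition}\label{prop:adequate}
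Let $A$ and $B$ be aligned protocols with reductions $R_A$ and $R_B$. Then
$A\approx B$ if and only if $B$ matches every run in $R_A$ and every extension of
such a run by one improper block of $A$, and symmetrically.
\end{proposition}

The next notion describes the class of a run without mentioning recipes.

\begin{definition}
Let $\tr$ be a run, $D\subseteq N$ and $a\in N$. We say that $a$ is \emph{ready
after} $D$, written $D\vdash_\tr a$, if $a\notin N_\tr$ or if both of the
following hold:
\begin{itemize}
\item $D$ contains the address of every earlier block of $\tr$ that is
  sequentially dependent with block~$a$;
\item the messages received in block $a$ are deducible from the initial frame and
  the outputs of the blocks of $\tr$ with an address in $D$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ready}
Let $\tr$ be a run.
\begin{enumerate}
\item A schedule $\sigma$ covers $\tr$ if and only if
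  $\{a' : a'<_\sigma a\}\vdash_\tr a$ for all $a\in N$.
\item If $\tr\equiv\tr'$, then a prefix of $\tr$ and a prefix of $\tr'$ with the
  same set of addresses are equivalent.
\end{enumerate}
\end{lemma}

\section{Priorities}\label{sec:prio}

A \emph{priority} is a total order $\prec$ on $N$, smaller addresses being
preferred. It orders blocks through their addresses, and we write $R_\prec(A)$ for
the set of runs of the resulting reduced semantics. If no run has two blocks
starting on the same channel, a priority is an order in the sense of~\cite{BDH15}.
Otherwise it may also read the counter $j$ of an address. Conversely, a role of a
flat protocol has a single proper block up to recipes, once we fix a handle for
it. Every order in the sense of~\cite{BDH15} then acts as a priority, so our lower
bounds apply to all such orders.

The \emph{greedy schedule} $\gamma_\prec(\tr)$ of a run is built from left to
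right. At each step, we append the $\prec$-least unlisted address that is ready
after the listed ones.

\begin{lemma}\label{lem:greedy}
For a run $\tr$ with interleaving $a_1\ldots a_m$, the following are equivalent:
\begin{enumerate}
\item $\tr\in R_\prec(A)$;
\item $a_i\prec a_j$ whenever $i<j$ and $\{a_1,\ldots,a_{i-1}\}\vdash_\tr a_j$;
\item $\tr$ follows $\gamma_\prec(\tr)$.
\end{enumerate}
Moreover, $\gamma_\prec(\tr)$ covers $\tr$ and depends only on its class.
\end{lemma}

\begin{example}\label{ex:two}
Take the roles $[c_1:\ok\mapsto s_1]$ and $[c_2:\ok\mapsto s_2,\ s_1\mapsto s_2]$,
where $s_1,s_2$ are names. If $1\prec2$, all reduced runs follow the schedule
$12$. If $2\prec1$, the schedule $21$ is used when both roles receive $\ok$, and
$12$ is still needed when the second receives $s_1$.
\end{example}

\subsection{One schedule}

When one schedule $\sigma$ suffices, the worst-case cost of each priority has an
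exact expression:
\[
f(\sigma,\prec)=\prod_{a\in N}
  \bigl(1+|\{a' : a'<_\sigma a \text{ and } a\prec a'\}|\bigr).
\]
It is attained by a generalisation of Example~\ref{ex:two}. Let $H(\sigma)$ be the
flat protocol in which each $a\in N$ has a name $s_a$ and a role
\[
[c_a:\ \ok\mapsto s_a,\ \ s_{a'}\mapsto s_a \text{ for all } a'<_\sigma a].
\]

\begin{theorem}\label{thm:one}
If $\{\sigma\}$ is a cover of a protocol $A$, then
$\wid(R_\prec(A))\leq f(\sigma,\prec)$ for every priority $\prec$. The protocol
$H(\sigma)$ has the cover $\{\sigma\}$ and attains this bound for every $\prec$.
Its width is thus $n!$ when $\prec$ is the reverse of $\sigma$, and $(n+1)!/2^n$
on average over all priorities.
\end{theorem}

\begin{proof}[Proof sketch]
We build the possible greedy schedules by inserting addresses in the order
$\sigma$. A new address $a$ can go at the end, or just before any $a'$ with
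$a\prec a'$, and nowhere else.
\end{proof}

\subsection{Several schedules}

With one schedule there is a perfect priority, namely $\sigma$ itself. Given a
cover $\sigma_1,\ldots,\sigma_k$, we let the schedules take turns. For
$r=n,n-1,\ldots,1$, let $y_r$ be the first address of $\sigma_i$ not yet chosen,
where $i\equiv r \pmod k$. The \emph{round-robin priority} is
$y_n\prec\cdots\prec y_1$.

\begin{theorem}\label{thm:robin}
For a protocol $A$ with $n\geq1$ addresses and a cover of size $k$, the
round-robin priority satisfies $\wid(R_\prec(A))\leq kn\,(n!)^{1-1/k}$.
\end{theorem}

\begin{proof}[Proof sketch]
If $\sigma_i$ covers $\tr$ and has chosen $y_r$, then $y_r$ precedes
$y_1,\ldots,y_{r-1}$ in $\gamma_\prec(\tr)$. This removes one factor out of every
$k$ from $n!$.
\end{proof}

This modest saving is essentially all that a priority can guarantee. Given
schedules $\sigma_1,\ldots,\sigma_k$ of a set of $m$ elements, we let the attacker
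select one of the protocols $H(\sigma_i)$. Formally, $H(\sigma_1,\ldots,\sigma_k)$
has names $u^i$ and $s^i_a$, a \emph{dealer}
$[c_d: i\mapsto u^i \text{ for } 1\leq i\leq k]$, and $m$ roles
\[
[c_a:\ u^i\mapsto s^i_a \text{ for all } i,\ \
       s^i_{a'}\mapsto s^i_a \text{ for all $i$ and all } a'<_{\sigma_i}a].
\]

\begin{theorem}\label{thm:lower}
Let $m\geq4$ and $k\geq2$. In each of the following cases, there is a flat
protocol $A$ with $m+1$ roles, size $O(km^2)$ and $\kappa(A)\leq k$, such that
$\wid(R_\prec(A))\geq W$ for \emph{every} priority $\prec$:
\begin{enumerate}
\item $k=2$ and $W=\sqrt{m!}$;
\item $k$ is arbitrary and $W=(m!)^{1-1/k}/(2\log^2 m)^m$;
\item $k\geq 2\log m$ and $W=m!/8^m$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For $H(\sigma_1,\ldots,\sigma_k)$ the width is at least
$\max_i f(\sigma_i,\prec)$. In the first case we take a schedule and its reverse.
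In the others we take random schedules. The factors of $f$ are then independent,
and a moment estimate handles all $m!$ priorities at once.
\end{proof}

The roles of $H(\sigma_1,\ldots,\sigma_k)$ have many branches, which a tool might
enumerate even along a good schedule. The lower bound does not depend on this. Use
pairs with their usual projections, keep the dealer, and take $k$ groups
$X_1,\ldots,X_k$ of $m$ roles each. Role $a\in X_i$ receives $x$. It outputs its
own name $s_a$ if $x=u^i$, outputs $\ok$ if $\fst(x)=u^j$ for some $j\neq i$, and
stops otherwise. Call this protocol $G_{k,m}$. Once the dealer has played, each
role has just one feasible branch that leads to an output.

\begin{proposition}\label{prop:small}
Fix $k\geq2$. The protocol $G_{k,m}$ has $n=km+1$ roles of size $O(k)$ and a cover
of size at most $k$. Every priority gives it width at least $(n!)^{1-1/k-o(1)}$.
\end{proposition}

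\section{Optimality}\label{sec:opt}

We now give up priorities and keep only two properties of the reduced semantics:
it builds its traces incrementally, and it has no redundant interleavings.

\begin{definition}
A reduction is \emph{optimal} if it is closed under prefixes and any two
equivalent runs in it have the same interleaving.
\end{definition}

By Lemma~\ref{lem:greedy}, every $R_\prec(A)$ is optimal. The definition does not
restrict how representatives are chosen. The choice may depend on the whole
protocol and on the messages exchanged.

\subsection{Upper bound}

Let $\sigma_1,\ldots,\sigma_k$ be a cover. The \emph{index} $\iota(\tr)$ of a run
is the least $i$ such that $\sigma_i$ covers $\tr$. By Lemma~\ref{lem:ready}, it
is determined by at most $kn$ readiness tests. We replace authorisation by the
following rule.

\begin{definition}
The set $R^\star$ contains the empty run. It contains a run $\tr.b$ when
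$\tr\in R^\star$ and the address of $b$ is the last element of $N_{\tr.b}$ in
$\sigma_{\iota(\tr.b)}$.
\end{definition}

\begin{theorem}\label{thm:optup}
For a protocol with $n$ addresses and a cover of size $k$, the set $R^\star$ is an
optimal reduction of width at most $\binom{n+k-1}{k-1}$.
\end{theorem}

\begin{proof}[Proof sketch]
The rule assigns a last address to each non-empty class, which gives optimality.
The index never decreases along a run in $R^\star$. Such a run follows a schedule
made of $k$ segments, taken from $\sigma_1,\ldots,\sigma_k$, and the lengths of
the segments determine that schedule.
\end{proof}

For the protocols of Theorem~\ref{thm:lower}(1), the width drops from at least
$\sqrt{(n-1)!}$ to at most $n+1$.

\subsection{Lower bound}

One might hope for an optimal reduction of width $k$. However, an optimal
reduction has to commit to an interleaving of a prefix before later messages
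reveal which schedule is suitable. The attacker can invalidate its choice $k-1$
times, at moments of his choosing.

\begin{theorem}\label{thm:optlow}
Let $k\geq2$, $n\geq k+1$ and $m=\lfloor n/(k+1)\rfloor$. There is a flat protocol
$A$ with $n$ roles, size polynomial in $n$ and $\kappa(A)\leq k$, all of whose
optimal reductions have width at least $\sum_{j=0}^{k-1}\binom mj$.
\end{theorem}

\begin{proof}[Proof sketch]
The protocol has $m$ rounds with $k$ workers each. The $i$th schedule runs the
workers of every round cyclically, starting from worker $i$. In at most $k-1$
rounds, the attacker may forbid one worker to start. Some schedule survives all
these choices. Yet each time, he can forbid the worker with which the reduction
would otherwise have started.
\end{proof}

For fixed $k$ this is $\Omega(n^{k-1})$, which matches Theorem~\ref{thm:optup}.
For $n=k^2-1$ it is $2^{k-1}$. So requiring optimality can make the width
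exponentially larger than necessary.

\section{Application}\label{sec:appl}

\subsection{Symbolic execution}

In~\cite{BDH15}, authorisation is implemented by dependency constraints, which
state that an input cannot be deduced from a given part of the frame. An
interleaving is discarded when its constraints are found to be unsatisfiable.
Every interleaving counted in Theorem~\ref{thm:lower} and
Proposition~\ref{prop:small} has a concrete reduced run. Hence no improvement in
the solving of dependency constraints can remove it, for instance when checking
$A\approx A$.

Width counts schedules, and not the case distinctions made along one schedule.
These include the choice of the blocks that are skipped. A tool that treats each
such choice separately sees between $\wid(R)$ and $2^n\wid(R)$ interleavings. For
it, and for fixed $k\geq2$, our results separate $(n!)^{1-1/k-o(1)}$ interleavings
under every priority from $O(2^nn^{k-1})$ under $R^\star$.

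\subsection{Finding a cover}

So far we have assumed a cover to be known. We now find one by examining single
schedules. A \emph{query} consists of a schedule $\sigma$ and a set $S$ of
schedules. Its answer is a run that follows $\sigma$ and is covered by no member
of $S$, or the statement that there is none. By Lemma~\ref{lem:ready}, a query
amounts to a symbolic execution along $\sigma$, with one disjunction of dependency
constraints for each member of $S$. We assume an exact solver for queries, and a
procedure for deducibility from concrete frames. The first assumption is stronger
than what is implemented in~\cite{BDH15}, where dependency constraints are
over-approximated.

\begin{theorem}\label{thm:learn}
Under these assumptions, there is a deterministic algorithm which, given the
$n\geq2$ addresses of a protocol $A$, computes a cover of size at most $2n^{2k}$
with at most $2(n+1)n^{2k}$ queries, where $k=\kappa(A)$. The algorithm is not
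given $k$.
\end{theorem}

\begin{proof}[Proof sketch]
Testing whether $S$ is a cover takes $n|S|$ queries, and yields an uncovered run
if it is not. We learn from these runs. A learner for $h$ schedules sorts
addresses by levels. When an address is not ready at its level, the run is passed
to a learner for $h-1$ schedules. The level is raised only when that learner fails.
\end{proof}

The runs that follow the resulting cover form a reduction, which need not be
optimal. By Proposition~\ref{prop:adequate}, it is adequate for checking trace
equivalence.

\section{Related Work}\label{sec:rel}

We discuss POR in general, then its use for protocols, and finally the origin of
our proof techniques. We know of no earlier bound that compares a lexicographic
reduction, or an arbitrary optimal one, with the least number of schedules that
represent all data-dependent classes.

\subsection{Classical POR}

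Lexicographic representatives go back to Anisimov and Knuth~\cite{AK79}, and are
closely related to sleep sets~\cite{God96}. Keeping one execution per class is the
standard goal in both dynamic~\cite{AAJS14} and symbolic~\cite{KWG09} POR. Farzan
and Vandikas~\cite{FV20}, and Farzan, Klumpp and Podelski~\cite{FKP22}, consider
orders that may vary with the history. They show that the choice of order affects
the simplicity of proofs and the size of the automaton representing a reduction.
Herbreteau, Larroze-Jardin\'e and Walukiewicz~\cite{HLW25} prove that computing a
nearly smallest reduced transition system is NP-hard. Their result is about the
difficulty of finding a good reduction. Ours show that certain families contain no
good reduction at all.

Our covers are close in spirit to the input-covering schedules of Bergan, Ceze and
Grossman~\cite{BCG13}, who also compute them by symbolic execution. They need one
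valid schedule for each program input, in order to constrain execution at run
time, whereas we must represent every class. Hitting families~\cite{CMN16} are
small sets of schedules that realise every feasible ordering of $d$ events, for a
fixed $d$.

\subsection{Security applications}

Dependency constraints originate in the constraint differentiation of
M\"odersheim, Vigan\`o and Basin~\cite{MVB10}. The closest work to ours
is~\cite{BDH15,BDH17}, from which we take the semantics, the equivalence on traces
and facts (F1)--(F3). Our lower bounds are consistent with the optimality proved
in~\cite{BDH15}, which concerns concrete classes. Later work removes
action-determinism by means of persistent and sleep sets~\cite{BDH18}, or combines
POR with symmetries for a finer equivalence~\cite{CKR19}. The effect of these
techniques on symbolic exploration is assessed by experiments. Techniques that do
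not represent every class of $\equiv$, such as symmetry reduction, are outside the
scope of our lower bounds.

\subsection{Relationship with combinatorics and learning}

Readiness defines an antimatroid~\cite{KLS91}. The factors of $f$ come from an
inversion table, and the runs used for $H(\sigma)$ come from the classical
encoding of permutations by increasing trees~\cite[Chapter~1]{Sta12}. Defining
representatives by a canonical last step, as $R^\star$ does, is the principle of
reverse search~\cite{AF96}. The attacker of Theorem~\ref{thm:optlow} builds a
mistake tree in the manner of Littlestone~\cite{Lit88}. The algorithm of
Theorem~\ref{thm:learn} adapts two ideas: the levels used for learning decision
lists online~\cite{HSW90}, and the recursion on rank of Ehrenfeucht and
Haussler~\cite{EH89}.

\section{Conclusion}\label{sec:concl}

For protocols with a cover of fixed size $k$, we have determined the worst-case
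exponent of the reduced semantics under the best priority, and shown that round
robin attains it. Changing the rule that selects representatives lowers the width
to $O(n^{k-1})$. A better worst-case bound requires giving up prefix closure or
accepting redundant traces.

Three questions remain. We do not know whether a cover can be found with time and
queries polynomial in both $n$ and $\kappa(A)$. For $k\geq3$, a factor
$2^{O(n\log\log n)}$ separates Theorems~\ref{thm:robin} and~\ref{thm:lower}.
Finally, it would be useful to measure $\kappa$ on the usual benchmarks, and to
see whether $R^\star$ remains effective when constraints are only approximated.

\appendix

\section{Schedules}

\begin{proof}[Proof of Proposition~\ref{prop:adequate}]
Necessity follows from (F3). For sufficiency, take a trace of $A$ as in (F3).
Static equivalence is preserved by restricting frames, so we may complete its last
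block. The trace is then $\tr.b$, where $\tr$ is a run and $b$ is empty or an
improper block. Let $\Phi$ be its final frame, and choose $\tr'\in R_A$ equivalent
to $\tr$. Then $\tr'.b\equiv_\Phi\tr.b$, so $A$ executes $\tr'.b$ by (F1). By
hypothesis, $B$ matches $\tr'.b$ with a frame $\Psi\sim\Phi$. By (F2) and (F1),
$B$ executes $\tr.b$ with frame $\Psi$. The same argument applies to traces of
$B$, and (F3) gives $A\approx B$.
\end{proof}

We use the following properties of readiness throughout.
\begin{itemize}
\item[(R1)] The relation $D\vdash_\tr a$ is monotone in $D$ and depends only on
  $D\cap N_\tr$. Each block of $\tr$ is ready after those that precede it.
\item[(R2)] Equivalent runs have the same readiness relation.
\item[(R3)] If $\tr_0$ is a prefix of $\tr$, then $\vdash_{\tr_0}$ and
  $\vdash_\tr$ agree for $D\subseteq N_{\tr_0}$ and $a\in N_{\tr_0}$.
\end{itemize}
Properties (R1) and (R3) are immediate. Property (R2) holds because $\equiv$
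preserves the messages of each block and the relative order of sequentially
dependent blocks.

\begin{proof}[Proof of Lemma~\ref{lem:ready}]
(1) Necessity follows from (R1) and (R2). Conversely, list $N_\tr$ as
$a_1<_\sigma\cdots<_\sigma a_m$. Suppose that the interleaving of some
$\tr'\equiv\tr$ starts with $a_1\ldots a_{i-1}$. Since $a_i$ is ready after these
addresses, its block has a variant $b$ that only uses their handles and those of
the initial frame. Substitute $b$ in $\tr'$, and consider a block $b'$ lying after
the first $i-1$ blocks and before $b$. By readiness, $b'$ is not sequentially
dependent with $b$. The block $b$ uses no handle of $b'$, and $b'$ uses no handle
of $b$ by plausibility. So we can swap $b$ leftwards to position $i$, through
plausible traces. We conclude by induction on $i$.

(2) Let $\tr_0$ and $\tr_0'$ be the two prefixes, and $\sigma$ a schedule followed
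by $\tr'$. Then $\sigma$ covers $\tr$, and lists $N_{\tr_0}$ before the rest of
$N_\tr$. By (1), (R1) and (R3), it covers $\tr_0$. Hence $\tr_0$ is equivalent to
a run with the same interleaving as $\tr_0'$. Corresponding blocks of this run and
of $\tr_0'$ are variants of the same block of $\tr$, and they have the same
handles available. We can thus replace them one at a time.
\end{proof}

\section{Priorities}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
The greedy construction never gets stuck, since the first unlisted block of $\tr$
is ready, and so are all addresses outside $N_\tr$. Its result covers $\tr$ by
Lemma~\ref{lem:ready}, and depends only on the class of $\tr$ by (R2).

Write $\tr=b_1\ldots b_m$ and let $i<j$. The block $b_j$ has a variant that is
independent of all of $b_i,\ldots,b_{j-1}$ exactly when it is sequentially
dependent with none of them and its inputs are deducible from the frame preceding
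$b_i$. This is the condition $\{a_1,\ldots,a_{i-1}\}\vdash_\tr a_j$. Hence (1) and
(2) are equivalent.

Condition (2) says that each $a_i$ is the least remaining element of $N_\tr$ that
is ready after $\{a_1,\ldots,a_{i-1}\}$. Addresses outside $N_\tr$ have no effect
on readiness, so the same rule generates the restriction of $\gamma_\prec(\tr)$ to
$N_\tr$. Hence (2) and (3) are equivalent.
\end{proof}

\subsection{One schedule}

Let $\Pi(\sigma,\prec)$ be the set of schedules $\pi=\pi_1\ldots\pi_n$ such that,
for all $i<j$,
\begin{equation}\label{eq:pi}
\text{if } \pi_j<_\sigma\pi_l \text{ for all $l$ with } i\leq l<j,
\text{ then } \pi_i\prec\pi_j.
\end{equation}

\begin{lemma}\label{lem:count}
We have $|\Pi(\sigma,\prec)|=f(\sigma,\prec)$.
\end{lemma}

\begin{proof}
Let $y$ be the last address of $\sigma$, and let $\pi'$ be $\pi$ without $y$. We
claim that $\pi$ satisfies~\eqref{eq:pi} if and only if $\pi'$ does and, in $\pi$,
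either $y$ is last or its successor $z$ satisfies $y\prec z$.

Since $y$ is last in $\sigma$, the instances of~\eqref{eq:pi} with
$\pi_i,\pi_j\neq y$ are equivalent to those for $\pi'$, and the instances with
$\pi_j=y$ are vacuous. The instance for the pair $(y,z)$ says that $y\prec z$.
Finally, if the premise holds for $(y,v)$ with $v$ after $z$, it holds for $(z,v)$.
Then $y\prec z\prec v$ follows from the other instances. This proves the claim.

Each admissible $\pi'$ thus has $1+|\{z : y\prec z\}|$ admissible extensions. This
is the factor of $y$ in $f$. The other factors do not involve $y$, and we conclude
by induction on $n$.
\end{proof}

\begin{lemma}\label{lem:random}
For fixed $\prec$ and uniformly random $\sigma$, we have
$f(\sigma,\prec)=U_1\cdots U_n$, where the $U_r$ are independent and $U_r$ is
uniform on $\{1,\ldots,r\}$.
\end{lemma}

\begin{proof}
Write the priority as $y_n\prec\cdots\prec y_1$. The factor $U_r$ of $y_r$ is its
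rank in $\sigma$ among $y_1,\ldots,y_r$. Inserting $y_1,y_2,\ldots$ in turn shows
that $\sigma\mapsto(U_1,\ldots,U_n)$ is a bijection onto
$\prod_r\{1,\ldots,r\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For the upper bound, let $\tr\in R_\prec(A)$. It follows $\pi=\gamma_\prec(\tr)$,
so it is enough to show that $\pi\in\Pi(\sigma,\prec)$. Let $i<j$ satisfy the
premise of~\eqref{eq:pi}. We show that
$\{\pi_1,\ldots,\pi_{i-1}\}\vdash_\tr\pi_j$; the greedy rule then gives
$\pi_i\prec\pi_j$. This is clear if $\pi_j\notin N_\tr$. Otherwise, let $\tr_0$ be
the prefix of $\tr$ ending with block $\pi_j$. It is a run, so $\sigma$ covers it.
By Lemma~\ref{lem:ready}, (R1) and (R3), we have $D\vdash_\tr\pi_j$ for
$D=\{a\in N_{\tr_0} : a<_\sigma\pi_j\}$. Now
$D\subseteq\{\pi_1,\ldots,\pi_{j-1}\}$, and the premise excludes
$\pi_i,\ldots,\pi_{j-1}$ from $D$. We conclude by monotonicity.

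In a run of $H(\sigma)$, role $a$ receives either $\ok$ or the name of a role
$a'<_\sigma a$ that has already played. So $\{\sigma\}$ is a cover. Given
$\pi\in\Pi(\sigma,\prec)$, execute all roles in the order $\pi$. Give $\pi_j$ the
name $s_{\pi_p}$, where $p<j$ is the largest position with
$\pi_p<_\sigma\pi_j$. If there is none, give it $\ok$ and put $p=0$. For $i<j$,
the address $\pi_j$ is ready after $\{\pi_1,\ldots,\pi_{i-1}\}$ exactly when
$p<i$, which is the premise of~\eqref{eq:pi}. By Lemma~\ref{lem:greedy}, this run
is in $R_\prec(H(\sigma))$. It follows no schedule other than $\pi$, so the width
is at least $f(\sigma,\prec)$.

If $\prec$ is the reverse of $\sigma$, the factors of $f$ are $1,\ldots,n$. As $f$
is invariant under renaming addresses, averaging over $\prec$ is the same as
averaging over $\sigma$. By Lemma~\ref{lem:random}, the average is
$\prod_r (r+1)/2=(n+1)!/2^n$.
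\end{proof}

\subsection{Several schedules}

\begin{proof}[Proof of Theorem~\ref{thm:robin}]
Let $Y_r=\{y_1,\ldots,y_r\}$. Take $\tr\in R_\prec(A)$, covered by $\sigma_i$, and
$r\equiv i\pmod k$. Then $y_r$ is the least element of $Y_r$ for both $\prec$ and
$<_{\sigma_i}$. Consider the first step at which the construction of
$\gamma_\prec(\tr)$ picks an element $y$ of $Y_r$. Let $z$ be the first address of
$\sigma_i$ that is unlisted just before this step. By Lemma~\ref{lem:ready}, $z$
is ready, so $y\preceq z$, and therefore $z\in Y_r$. All of $Y_r$ is unlisted, so
$z=y_r$. From $y\preceq y_r$ we get $y=y_r$.

Thus $y_r$ comes first among $Y_r$ in $\gamma_\prec(\tr)$, for every
$r\equiv i\pmod k$. Let $Q_i$ be the product of these values $r\leq n$. Inserting
$y_1,y_2,\ldots$ in turn shows that exactly $n!/Q_i$ schedules have this property.
Each factor $r$ of $Q_i$ bounds the positive integers among $r-k+1,\ldots,r$, and
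this accounts for all of $1,\ldots,n$ but at most $k-1$. So
$n!\leq Q_i^k\,n^{k-1}$, and $Q_i\geq(n!)^{1/k}/n$. Summing $n!/Q_i$ over $i$
gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A=H(\sigma_1,\ldots,\sigma_k)$. A non-empty run starts with the dealer $d$,
since all other roles require a name. If the dealer receives $i$, then only names
with superscript $i$ are ever output, and the schedule $d\sigma_i$ covers the run.
Hence $\kappa(A)\leq k$.

Fix a priority, and write $\prec$ also for its restriction to the $m$ other roles.
For $\pi\in\Pi(\sigma_i,\prec)$, give $i$ to the dealer and continue as in the
proof of Theorem~\ref{thm:one}, with $u^i$ for $\ok$ and $s^i_a$ for $s_a$. No
other role is ready before the dealer, so Lemma~\ref{lem:greedy}(2) holds for this
run. Its interleaving is $d\pi$. Therefore
\[
\wid(R_\prec(A))\geq\max_i f(\sigma_i,\prec).
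\]

For (1), let $\sigma_2$ be the reverse of $\sigma_1$. If the factors of $a$ in
$f(\sigma_1,\prec)$ and $f(\sigma_2,\prec)$ are $1+p$ and $1+q$, then
$p+q=|\{a' : a\prec a'\}|$. As $a$ varies, $1+p+q$ takes the values $1,\ldots,m$.
Since $(1+p)(1+q)\geq1+p+q$, we get $f(\sigma_1,\prec)f(\sigma_2,\prec)\geq m!$.

For (2) and (3), let $0<\theta<1$ and draw the $\sigma_i$ independently and
uniformly. If $U_r$ is uniform on $\{1,\ldots,r\}$, then
\[
\mathbb{E}\bigl[(r/U_r)^\theta\bigr]=\frac1r\sum_{u=1}^r(u/r)^{-\theta}
\leq\int_0^1x^{-\theta}\,dx=\frac1{1-\theta}.
\]
We apply Lemma~\ref{lem:random} and sum over the $m!$ orders $\prec$:
\[
\mathbb{E}\Bigl[\sum_{\prec}\prod_{i=1}^k
  \bigl(m!/f(\sigma_i,\prec)\bigr)^\theta\Bigr]\leq m!\,(1-\theta)^{-km}.
\]
Fix schedules for which the sum obeys this bound. Each of its terms obeys it too.
So, for every $\prec$,
\[
\max_i f(\sigma_i,\prec)\geq(m!)^{1-1/(\theta k)}\,(1-\theta)^{m/\theta}.
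\]
For (2), take $\theta=1-1/\log m\geq1/2$. Then $1/\theta\leq1+2/\log m$, and we
use $(m!)^{2/(k\log m)}\leq2^m$ and $(1-\theta)^{m/\theta}\geq(\log m)^{-2m}$.
For (3), take $\theta=1/2$ and use $(m!)^{2/k}\leq2^m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
A non-empty run starts with the dealer $d$, who receives some $i$. No $u^j$ with
$j\neq i$ is ever deducible. So the roles of $X_i$ that play receive $u^i$, and
the other roles that play output $\ok$. Every input is thus deducible from the
outputs of $d$ and $X_i$. A schedule that lists $d$, then $X_i$, then the other
roles covers the run. This gives a cover of size at most $k$.

Fix $\prec$ and $i$. For each role $y\notin X_i\cup\{d\}$, choose an element
$g(y)$ of
\[
C_y=\{d\}\cup\{a\in X_i : y\prec a\}.
\]
Consider a run of all roles in which $d$ receives $i$, the roles of $X_i$ receive
$u^i$, and $y$ receives $\langle u^i,s_{g(y)}\rangle$, where $s_d$ stands for
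$\ok$. The role $y$ is ready exactly when $d$ and $g(y)$ are listed. From then on,
the greedy rule prefers it to every unlisted element of $C_y$. So $g(y)$ is the
last element of $C_y$ that precedes $y$ in the greedy schedule. Distinct maps $g$
therefore give distinct greedy schedules, and by Lemma~\ref{lem:greedy} the width
is at least $\prod_y|C_y|$.

Let $m\geq2$ and $q=\lceil m/\log m\rceil$. Scan the roles downwards from the
$\prec$-largest until some group has been met $q$ times, and let $X_i$ be that
group. Every other group has at least $m-q$ unscanned roles $y$, and these have
$|C_y|\geq q$. The width is thus at least $q^{(k-1)(m-q)}$. The logarithm of this
number is $(1-o(1))(k-1)m\log m$, while $\log n!=(1+o(1))km\log m$.
\end{proof}

\section{Optimality}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:optup}]
The set $R^\star$ is closed under prefixes by definition. Note that equivalent
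runs have the same index and the same set of addresses.

We show by induction on length that each run $\tr$ has an equivalent in $R^\star$.
If $\tr$ is non-empty, it is equivalent to a run $\tr_1.b$ that follows
$\sigma_{\iota(\tr)}$. By induction, $\tr_1\equiv\tr_2$ for some
$\tr_2\in R^\star$. Then $\tr_2.b\equiv\tr$, and $\tr_2.b\in R^\star$.

Next, let $\tr.b$ and $\tr'.b'$ be equivalent runs in $R^\star$. By the defining
rule, $b$ and $b'$ have the same address. By Lemma~\ref{lem:ready}(2),
$\tr\equiv\tr'$, so these have the same interleaving by induction. Hence $R^\star$
is optimal.

It remains to bound the width. Let $\tr.b\in R^\star$ have index $i$. The address
of $b$ comes after all of $N_\tr$ in $\sigma_i$. By Lemma~\ref{lem:ready}(1), (R1)
and (R3), $\sigma_i$ covers $\tr$, and so $\iota(\tr)\leq i$. Now take a run in
$R^\star$, and let $E_i$ be the set of addresses of those blocks that end a prefix
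of index $i$. Since the index never decreases, the interleaving lists $E_1$, then
$E_2$, and so on. By the defining rule, $E_i$ is listed in the order $\sigma_i$,
and it lies after $E_1\cup\cdots\cup E_{i-1}$ in $\sigma_i$.

Put $N_k=N$. For $i=k,\ldots,2$, let $F_i$ be the shortest suffix containing $E_i$
of the restriction of $\sigma_i$ to $N_i$, and let $N_{i-1}$ be $N_i$ without the
letters of $F_i$. The previous paragraph ensures, inductively, that
$E_1\cup\cdots\cup E_{i-1}\subseteq N_{i-1}$. Let $F_1$ be the restriction of
$\sigma_1$ to $N_1$. The run follows the schedule $F_1\ldots F_k$. This schedule
is determined by the lengths $|F_1|,\ldots,|F_k|$, which are non-negative and sum
to $n$. There are $\binom{n+k-1}{k-1}$ such tuples.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:optlow}]
\emph{The protocol.} Round $j$, for $1\leq j\leq m$, has a selector and workers
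$1,\ldots,k$. Its names are $p_{j,i}$ for $1\leq i\leq k$, and $u_{j,h,e}$ for
$0\leq h<k$ and $0\leq e\leq k$. Here $e$ is the attacker's choice in round $j$,
and $h$ counts his non-zero choices so far. Put $p_{j,0}=p_{j,k}$. Let
$h\oplus e$ be $h$ if $e=0$, and $h+1$ otherwise. The roles have the following
entries, for all $h,e,e'$:
\[
\begin{array}{lll}
\text{selector } 1: & e\mapsto u_{1,0\oplus e,e} \\[1mm]
\text{selector } j>1: &
 \langle u_{j-1,h,e'},p_{j-1,1},\ldots,p_{j-1,k},e\rangle\mapsto u_{j,h\oplus e,e}
 & \text{if } h\oplus e<k\\[1mm]
\text{worker $i$ of round $j$:} & u_{j,h,e}\mapsto p_{j,i} & \text{if } e\neq i\\
 & \langle u_{j,h,i},p_{j,i-1}\rangle\mapsto p_{j,i}.
\end{array}
\]
We add $n-m(k+1)$ roles with the single entry $\ok\mapsto\ok$. These are always
ready and give no information, so they may go anywhere in a schedule.

The dependencies in a run are as follows. A selector needs the whole previous
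round, and a worker needs its selector. If the choice in a round is $e\neq0$, then
worker $e$ also needs its cyclic predecessor. At most $k-1$ choices are non-zero.

\emph{A cover.} Let $\sigma_i$ list the rounds in order, each as its selector
followed by the workers $i,i+1,\ldots,k,1,\ldots,i-1$. In any run, some
$i\in\{1,\ldots,k\}$ is never chosen. Then $\sigma_i$ covers that run by
Lemma~\ref{lem:ready}. Hence $\kappa(A)\leq k$.

\emph{The width.} Let $R$ be an optimal reduction. Call a word $v$ over
$\{0,\ldots,k\}$ \emph{admissible} if it has length at most $m$ and at most $k-1$
non-zero letters. For such $v$, let $\tr(v)$ be a run that consists of exactly the
first $|v|$ rounds, with choices $v$. We build these runs round by round, so that
$\tr(v)$ is a prefix of $\tr(ve)$. Let $\pi(v)$ be the common interleaving of the
runs in $R$ that are equivalent to $\tr(v)$.

We claim that $\pi(v)$ is a prefix of $\pi(ve)$. Take $\tr'\in R$ equivalent to
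$\tr(ve)$. By the dependencies above, the prefix of $\tr'$ preceding the last
selector has the same addresses as $\tr(v)$. It is equivalent to $\tr(v)$ by
Lemma~\ref{lem:ready}(2), and it belongs to $R$. So its interleaving is $\pi(v)$.

We now build a tree of admissible words, rooted at the empty word. A node $v$ of
length less than $m$ has the child $v0$. If $v$ has fewer than $k-1$ non-zero
letters, it also has the child $vi$, where $i$ is the first worker of the last
round in $\pi(v0)$. Under choice $i$, worker $i$ cannot be first, so
$\pi(vi)\neq\pi(v0)$. By the claim, distinct leaves have distinct interleavings.
These interleavings all have the same set of addresses, so no two are subsequences
of the same schedule. There is one leaf for each set of at most $k-1$ rounds,
which gives the bound.
\end{proof}

\section{Application}

For a schedule $\sigma$ and an address $a$, let $\sigma^a$ be $\sigma$ with $a$
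moved to the end.

\begin{lemma}\label{lem:test}
A non-empty set $S$ is a cover if, for all $\sigma\in S$ and $a\in N$, every run
that follows $\sigma^a$ is covered by a member of $S$.
\end{lemma}

\begin{proof}
Otherwise, let $\tr.b$ be a shortest run covered by no member of $S$, and let $a$
be the address of $b$. Some $\tr'\equiv\tr$ follows a schedule $\sigma\in S$. Then
$\tr'.b$ follows $\sigma^a$. It is equivalent to $\tr.b$, and hence uncovered,
which contradicts the hypothesis.
\end{proof}

Fix a default schedule. We define \emph{learners} of rank $h\geq0$. A learner
\emph{proposes} a set of schedules, and \emph{receives} runs that are covered by
none of its current proposals. It may \emph{fail}, and is then discarded.

A learner of rank $0$ proposes nothing, and fails on the first run it receives.

A learner of rank $h\geq1$ stores, for each address $a$, a level
$\lambda(a)\in\{1,\ldots,n\}$ and a learner $L_a$ of rank $h-1$. In a fresh
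learner, all levels are $1$ and all $L_a$ are fresh. Its \emph{own} schedule sorts
addresses by level, breaking ties as in the default schedule. It proposes its own
schedule and all proposals of the $L_a$. A received run $\tr$ is not covered by
its own schedule. So, by Lemma~\ref{lem:ready} and monotonicity, there is an
address $a$ with
\begin{equation}\label{eq:late}
\{a' : \lambda(a')<\lambda(a)\}\nvdash_\tr a.
\end{equation}
The learner passes $\tr$ to $L_a$ for the first such $a$. If $L_a$ fails and
$\lambda(a)<n$, it increments $\lambda(a)$ and replaces $L_a$ with a fresh
learner. If $L_a$ fails and $\lambda(a)=n$, it fails itself.

\begin{lemma}\label{lem:learner}
A learner of rank $h$ has the following properties.
\begin{enumerate}
\item It receives at most $n^{2h}$ runs.
\item Each run adds at most one proposal other than the default schedule.
\item It does not fail as long as $h$ schedules suffice to cover all the runs it
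  has received.
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements are clear for $h=0$. Let $h\geq1$.

(1) The learner uses at most $n^2$ learners of rank $h-1$, one for each address
and level. Each run is passed to one of them, and we conclude by induction.

(2) A run is passed down a chain of learners that ends with a failure at rank $0$.
If they all fail, nothing more is proposed. Otherwise, the deepest learner that
does not fail changes its own schedule and installs a fresh learner. The latter
proposes at most the default schedule. No other own schedule changes.

(3) Let $\sigma=a_1\ldots a_n$ be one of the $h$ schedules. We claim that
$L_{a_j}$ never fails while $\lambda(a_j)=j$. Consider the first such failure,
over all $j$. Up to that moment, $\lambda(a_i)\leq i$ for all $i$. The failing
learner has existed only while $\lambda(a_j)=j$. So each time it received a run,
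the set in~\eqref{eq:late} contained $a_1,\ldots,a_{j-1}$. By monotonicity and
Lemma~\ref{lem:ready}, $\sigma$ does not cover that run. All the runs it received
are thus covered by the other $h-1$ schedules, which contradicts the induction
hypothesis. This proves the claim. It follows that only $a_n$ can reach level $n$,
and that $L_{a_n}$ does not fail at that level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Start with a fresh learner of rank $1$, and with $S$ containing only the default
schedule. While some pair $(\sigma,a)\in S\times N$ is unmarked, ask the query
$(\sigma^a,S)$. If no run is returned, mark the pair. Otherwise, give the run to
the learner. If the learner fails, replace it with a fresh one of the next rank.
Then add the current proposals to $S$.

The set $S$ always contains the current proposals, so the learner only receives
runs that they do not cover. Since $S$ only grows, a negative answer remains
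valid. When all pairs are marked, $S$ is a cover by Lemma~\ref{lem:test}.

By Lemma~\ref{lem:learner}(3), the rank never exceeds $k=\kappa(A)$. By
Lemma~\ref{lem:learner}(1), the number $T$ of returned runs is at most
$\sum_{h=1}^k n^{2h}\leq\frac43n^{2k}$. By Lemma~\ref{lem:learner}(2),
$|S|\leq T+1\leq2n^{2k}$. Every other query marks a pair, so the total number of
queries is at most $T+n|S|\leq2(n+1)n^{2k}$.
\end{proof}

\end{document}
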